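# A SHORT CONVERGENCE PROOF FOR THE REDUCED QUADRATIC METHOD WITH POSITIVE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigelow proved that the limit points of his Reduced Quadratic Method solve the ideal chemical equilibrium problem with positive lower bounds. We derive this theorem by summing one elementary inequality. The lower bounds must be positive, and the step sizes must lie in $(0,1]$ and have infinite sum. His rank, interior-point and boundedness hypotheses are not needed. The argument also gives an explicit error bound, and convergence of the whole sequence whenever a solution exists.

## I. INTRODUCTION

An ideal chemical system is at equilibrium when its free energy is as small as the mass-balance laws allow. To state this precisely, divide the species $1,\dots,n$ into compartments, and let $\langle j\rangle$ be the compartment of species $j$. For a composition $x\ge 0$, the compartment totals and mole fractions are

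$$\bar x_{\langle j\rangle}=\sum_{i\in\langle j\rangle}x_i,\qquad \hat x_j=x_j/\bar x_{\langle j\rangle}. \tag{I.1}$$

Given real constants $c_j$, the free energy is

$$F(x)=\sum_j x_j(c_j+\log\hat x_j). \tag{I.2}$$

Terms with $x_j=0$ count as zero, which makes $F$ continuous for $x\ge0$. For a matrix $A$, a vector $b$ and a vector $\ell$ of lower bounds, put

$$H_\ell=\{x\mid Ax=b,\ x\ge\ell\}. \tag{I.3}$$

A *solution* is a point at which $F$ attains its minimum over $H_\ell$. Except in Section IV.1, every $\ell_j$ is positive.

Bigelow [1] studied an iteration for this problem, the Reduced Quadratic Method (RQM). His main convergence result, [1], Theorem III.3.2, states that every limit point of the iterates is a solution, provided that:

- (a) the step sizes $\alpha_k\le1$ are bounded below by a positive number;
- (b) the set of solutions is nonempty and bounded;
- (c) $A$ has full row rank;
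- (d) $Av=b$ for some $v>\ell$.

We prove the same conclusion assuming only that $0<\alpha_k\le1$ and $\sum\alpha_k=\infty$. The tools are the inequality $\log t\le t-1$ and the first-order condition for the minimum of a quadratic.

Section II describes the method and Section III contains the proof. Section IV reproves Bigelow's accompanying descent theorem and compares the argument with earlier ones.

## II. THE REDUCED QUADRATIC METHOD

The algorithm below is that of [1], Section III.3, with the stopping test omitted. Quotients and logarithms of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones.

### 1. The Algorithm

Start from any $y=y^{(0)}\in H_\ell$.

1. Put $g=c+\log\hat y$. Find the point $x$ that solves
$$\operatorname*{Min}_{x\in H_\ell}\ \ g\cdot(x-y)+\tfrac12\sum_j\frac{(x_j-y_j)^2}{y_j}. \tag{II.1.1}$$
2. Choose a step size $0<\alpha\le1$, and put $u=y+\alpha(x-y)$.
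3. Repeat with $u$ as the new $y$.

The quadratic is positive definite and $H_\ell$ is closed and convex. Hence $x$ exists and is unique, and $u\in H_\ell$. We write $y^{(k)}$ for the iterates and $\alpha_k$ for the step size used at $y^{(k)}$. The complementarity system (III.2.9) of [1] is the Kuhn–Tucker system of (II.1.1), so it defines the same $x$.

### 2. The Optimality Condition

At its minimum $x$, the quadratic has a nonnegative derivative toward every feasible point $z$. That is,

$$g\cdot(x-z)\le\frac{x-y}{y}\cdot(z-x)\qquad\text{for all } z\in H_\ell. \tag{II.2.1}$$

## III. CONVERGENCE OF THE METHOD

We compare positive vectors by the Kullback–Leibler divergence

$$K(w,y)=\sum_j\Big(w_j\log\frac{w_j}{y_j}-w_j+y_j\Big).$$

Its $j$th term is $w_j(t-1-\log t)$ with $t=y_j/w_j$. Thus every term is nonnegative, and $K(w,y)=0$ only for $w=y$.

Eggermont [2] used this divergence to prove convergence of multiplicative iterations. Lemma III.1.1 is an instance of what is now called relative smoothness. Combining such a bound with the three-point identity of Chen and Teboulle [3] is the standard way to analyze mirror descent; see Birnbaum, Devanur and Xiao [4] and Bauschke, Bolte and Teboulle [5]. For RQM that calculation leaves a remainder. We will bound the remainder by a special case of the very inequality in which it appears.

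### 1. Bounds on the Free Energy

**Lemma III.1.1:** Let $w,y>0$ and $g=c+\log\hat y$. Then

$$g\cdot w\le F(w)\le g\cdot w+K(w,y). \tag{III.1.1}$$

**Proof:** We have $F(w)-g\cdot w=\sum_j w_j\log(\hat w_j/\hat y_j)$. Applying $\log t\le t-1$ to $t=\hat y_j/\hat w_j$ and to $t=\bar y_{\langle j\rangle}/\bar w_{\langle j\rangle}$ gives

$$1-\frac{\hat y_j}{\hat w_j}\ \le\ \log\frac{\hat w_j}{\hat y_j}\ \le\ \log\frac{w_j}{y_j}+\frac{\bar y_{\langle j\rangle}}{\bar w_{\langle j\rangle}}-1 .$$

Multiply by $w_j$ and sum, one compartment at a time. The left side sums to $0$ and the right side to $K(w,y)$. QED.

### 2. A Single Iteration

For $z\in H_\ell$ define

$$\mu_z=\max_j\frac{z_j}{\ell_j}\ge1,\qquad V_z(y)=K(z,y)+\mu_z\,[F(y)-F(z)]. \tag{III.2.1}$$

**Lemma III.2.1:** Suppose an iteration with step size $0<\alpha\le1$ takes $y\in H_\ell$ to $u$. Then $F(u)\le F(y)$, and for every $z\in H_\ell$,

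$$\alpha\,[F(y)-F(z)]\le V_z(y)-V_z(u). \tag{III.2.2}$$

**Proof:** Put $r=u/y$ and $h=r-\mathbf 1-\log r\ge0$. Then $r-\mathbf 1=\alpha(x-y)/y$. Also $(r-\mathbf 1)\cdot(x-u)\ge0$, because each $u_j$ lies between $y_j$ and $x_j$. Multiplying (II.2.1) by $\alpha$ therefore gives

$$\alpha\,g\cdot(x-z)\le(r-\mathbf 1)\cdot(z-u)=h\cdot(z-u)+(z-u)\cdot\log r .$$

On the right, the definition of $K$ yields the three-point identity

$$(z-u)\cdot\log r=K(z,y)-K(z,u)-K(u,y).$$

On the left, $\alpha x=u-(1-\alpha)y$ and $g\cdot y=F(y)$, so Lemma III.1.1 yields

$$\alpha\,g\cdot(x-z)\ge F(u)-K(u,y)-(1-\alpha)F(y)-\alpha F(z).$$

The terms $K(u,y)$ cancel, leaving

$$\alpha[F(y)-F(z)]\le F(y)-F(u)+K(z,y)-K(z,u)+h\cdot(z-u). \tag{III.2.3}$$

Take $z=y$ here. Since $K(y,u)=h\cdot y$, we obtain

$$F(y)-F(u)\ge h\cdot u\ge0. \tag{III.2.4}$$

For general $z$ we have $z\le\mu_z\ell\le\mu_z u$. Hence

$$h\cdot(z-u)\le(\mu_z-1)\,h\cdot u\le(\mu_z-1)[F(y)-F(u)],$$

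and (III.2.2) follows from (III.2.3). QED.

### 3. The Sequence of Iterates

**Theorem III.3.1:** Let $\ell>0$, $y^{(0)}\in H_\ell$ and $0<\alpha_k\le1$. For every $z\in H_\ell$ and every $k$,

$$F(y^{(k)})-F(z)\le\frac{V_z(y^{(0)})}{\mu_z+\alpha_0+\dots+\alpha_{k-1}}. \tag{III.3.1}$$

If $\sum\alpha_k=\infty$, then every limit point of $\{y^{(k)}\}$ is a solution.

**Proof:** Sum (III.2.2) over the first $k$ iterations. Since $F$ does not increase and $K\ge0$,

$$\Big(\sum_{i<k}\alpha_i\Big)[F(y^{(k)})-F(z)]\le V_z(y^{(0)})-V_z(y^{(k)})\le V_z(y^{(0)})-\mu_z[F(y^{(k)})-F(z)].$$

This is (III.3.1). If $\sum\alpha_k=\infty$, the right side of (III.3.1) tends to zero. A limit point $y^*$ then lies in $H_\ell$ and, by continuity, satisfies $F(y^*)\le F(z)$ for all $z\in H_\ell$. QED.

Hypothesis (a) implies $\sum\alpha_k=\infty$, so Bigelow's theorem is proved. He also showed that limit points exist under (b), and that the whole sequence converges if the solution is unique. Both facts are contained in the following corollary.

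**Corollary III.3.2:** In Theorem III.3.1, suppose that $\sum\alpha_k=\infty$ and that a solution exists. Then $\{y^{(k)}\}$ converges to a solution.

**Proof:** Let $z$ be any solution. By (III.2.2), $V_z(y^{(k)})$ is nonincreasing, and by definition it is at least $K(z,y^{(k)})$. The $j$th term of $K(z,y)$ tends to infinity with $y_j$, so the iterates are bounded. They have a limit point $y^*$, which is a solution by the theorem.

Now take $z=y^*$. The nonincreasing sequence $V_{y^*}(y^{(k)})$ tends to zero along a subsequence, and hence tends to zero. Thus $K(y^*,y^{(k)})\to0$. Every limit point $y'$ therefore has $K(y^*,y')=0$, so $y'=y^*$. QED.

## IV. FURTHER REMARKS

### 1. Zero Lower Bounds

Bigelow's descent theorem, [1], Theorem III.1.2, concerns one iteration with $\ell=0$, where $u$ may have zero components. We have not used it, but we include a short proof for completeness. As in [1], strictness comes from comparing both the species and the compartment totals.

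**Theorem IV.1.1:** Let $\ell\ge0$, and let $y\in H_\ell$ satisfy $y>0$. Let $x$ solve (II.1.1), and put $\theta=x-y$.

- (i) If $\theta=0$, then $y$ is a solution.
- (ii) If $\theta\ne0$, then $F(y+\alpha\theta)<F(y)$ for all $0<\alpha\le1$.

**Proof:** The inequality $g\cdot z\le F(z)$ extends to $z\ge0$ by continuity. If $\theta=0$, then (II.2.1) gives $F(y)=g\cdot y\le g\cdot z\le F(z)$ for all $z\in H_\ell$. This proves (i).

For (ii), put $u=y+\alpha\theta$. Whenever $u_j>0$,

$$\log\frac{\hat u_j}{\hat y_j}\le\Big(\frac{u_j}{y_j}-1\Big)+\Big(\frac{\bar y_{\langle j\rangle}}{\bar u_{\langle j\rangle}}-1\Big).$$

Multiplying by $u_j$ and summing over a compartment $\langle i\rangle$ with $\bar u_{\langle i\rangle}>0$ gives

$$\sum_{j\in\langle i\rangle}u_j\log\frac{\hat u_j}{\hat y_j}\le\sum_{j\in\langle i\rangle}\frac{(u_j-y_j)^2}{y_j}. \tag{IV.1.1}$$

Equality requires $\bar u_{\langle i\rangle}=\bar y_{\langle i\rangle}$, and $u_j=y_j$ wherever $u_j>0$. Since $y>0$, this forces $u=y$ throughout the compartment. If $\bar u_{\langle i\rangle}=0$, then (IV.1.1) holds strictly, its two sides being $0$ and $\bar y_{\langle i\rangle}$.

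Put $S=\sum_j\theta_j^2/y_j$. As $u\ne y$, summing over compartments gives $F(u)<g\cdot u+\alpha^2S$. Condition (II.2.1) with $z=y$ gives $g\cdot\theta\le-S$. Hence $F(u)<F(y)-\alpha(1-\alpha)S\le F(y)$. QED.

Note: We make no claim about convergence when $\ell=0$. The constant $\mu_z$ in (III.3.1) requires positive lower bounds, and it can be large when they are small.

### 2. Comparison of the Proofs

The only earlier proof for RQM that we know is Bigelow's. It has four stages:

1. An identity for the decrease of $F$, whose terms are estimated separately.
2. Boundedness of level sets, through results on unbounded constraint sets from another paper.
3. A proof that the directions $x^{(k)}-y^{(k)}$ tend to zero.
4. Bounds on the multipliers, using (c) and (d), followed by a further subsequence and a limit in the Kuhn–Tucker conditions.

The estimate (III.2.4) is his; it appears as (III.3.1) in [1]. Here it is simply the case $z=y$ of (III.2.3), and a telescoping sum replaces stages 2–4. His last stage also produces limiting multipliers. These are not part of the theorem's statement, and we do not construct them.

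RQM can also be viewed as scaled gradient projection with scaling matrix $\operatorname{diag}(y)$. The general limit-point theorem for such methods, as stated by Bonettini and Prato ([6], Theorem 2.1), assumes uniformly bounded scalings and inverses, and at least the decrease of an Armijo line search. On that route one must establish these properties for RQM, in addition to proving the general theorem. Their result on convergence of the whole sequence ([6], Theorem 3.1) charges an error term to the decrease of the objective, as we do. It requires the scalings to tend to the identity, however, which RQM does not ensure. One could instead pass to the limit directly in (II.2.1). That removes the multipliers, but still requires a descent estimate and a proof that the directions vanish.

Two other analyses apply a divergence to a quadratic step. Wang and Yan ([7], Theorem 4) treat equality constraints, with a Lipschitz assumption on the metric and with remainder sums left in the bound. Chok and Vasil ([8], Theorem 9) use the scaling $\operatorname{diag}(y)$ on the simplex, with a Lipschitz gradient and an additional restriction on the step size.

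The simplification here comes from keeping the remainder in the exact form $h\cdot(z-u)$. The same vector $h$ controls the decrease of $F$, so the comparison $z\le\mu_zu$ disposes of the remainder. For this reason Theorem III.3.1 needs no Lipschitz constant, line search, multiplier or compactness argument.
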